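# Strong Scaling of Stable Matrix Multiplication and Algorithm-Independent Communication Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\Omega(n^2/P^{2/3})$ communication lower bound for parallel matrix multiplication concerns one fixed set of scalar products, and fast algorithms beat it. We ask what an arbitrary algorithm must give up to do so. We allow any smooth local computation on real words, coded messages, recomputation, and any number of rounds. We assume that messages are subject to rounding errors and that one copy of the data is evenly distributed.

If the errors in each row of $AB$ depend on at most $t$ rows of $A$, then some processor moves $\Omega(n^2/(tP)^{2/3})$ words, once $P/t^2$ is large. This is tight up to a factor $P^{\varepsilon}$ for $t\le P^{0.11}$ and $P\le n/2$. For algorithms whose words are smooth and vanish at the zero input, the same lower bound holds with $t$ replaced by the normwise error constant. When stored words are rounded too, we obtain memory-dependent bounds and limits on perfect strong scaling.

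## 1. Introduction

Ballard, Demmel, Holtz, Lipshitz, and Schwartz [4] proved memory-independent bounds of $\Omega(n^2/P^{2/3})$ words for classical matrix multiplication and $\Omega(n^2/P^{2/\log_2 7})$ words for Strassen's algorithm. Each bound ends a range of perfect strong scaling. Later work found the classical leading constant [2], allowed recomputation [8], and allowed the additions to be reorganized [14, 18]. All these bounds fix the scalar products in advance, so they say nothing about an algorithm that uses other products. We ask whether some observable property of an algorithm forces the classical bound, whatever the processors compute, and how the bound decays as that property is relaxed.

Some hypothesis is needed. If the matrix multiplication exponent $\omega$ equals 2, then $n^2/P^{1-\varepsilon}$ words suffice, so an unconditional polynomial improvement on $n^2/P$ would prove $\omega>2$. Our hypotheses concern only the response of the algorithm to rounding errors.

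In the classical algorithm, the errors in a row of $AB$ involve just that row of $A$. We show that this property alone implies the classical bound. It is even enough that errors never pass from later rows to earlier ones. If each row may be contaminated by $t$ rows, the bound drops by a factor $t^{2/3}$, and for a polynomial range of $t$ an algorithm attains it up to $P^\varepsilon$. A second theorem concerns the size of the errors. For algorithms that are regular at zero, as defined below, saving a factor $\sigma$ in communication requires a normwise error constant $\Omega(\sigma^{3/2})$. We do not know whether this last exponent is sharp.

The closest earlier result is Miller's [17]: a polynomial algorithm with a componentwise error bound needs $n^3$ multiplications. This does not bound communication, since it does not limit the work a processor can do with the words it holds. The model of smooth real messages is Abelson's [1]. Passing to second-order terms follows Abelson and Strassen [19], and the expansion of rounding errors follows Linnainmaa [15].

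Section 2 sets up the model and proves the two lower bounds. Section 3 gives the attaining algorithm and the consequences for strong scaling, collected in Table 1. Section 4 treats sparse matrices and lists what remains open.

## 2. Communication Lower Bounds

The matrices are $n\times n$, there are $P$ processors, and $\|\cdot\|$ is the Frobenius norm. We write $U_{ij}$ for the matrix with a single 1 in position $(i,j)$.

An *algorithm* is a finite list of real *words*. Each entry of $A$ and $B$ is an input word held by one processor. Every other word $r$ is produced by a processor, as a $C^2$ function $F_r$ of its inputs and of the words it has received so far. Such a word is either a *message* to one other processor or an *output*. The outputs must be the entries of $AB$ for all $(A,B)$ in some open set $\Omega$. An algorithm that branches is considered on an open set where its control flow is fixed.

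Let $\mathrm{in}(p)$ consist of the inputs of processor $p$ and the messages it receives. Let $\mathrm{out}(p)$ consist of its outputs and the messages it sends. The *bandwidth cost* $W$ is the largest number of words sent and received by one processor. The largest number of inputs and outputs of one processor is $D$, and the data is *balanced* if $D=O(n^2/P)$. Computation is free and need not be balanced.

For a word $w$, let $J_w(A,B)$ be the derivative of the output matrix with respect to an additive change in $w$. Rounding $w$ to $w(1+\delta)$ changes the output, to first order, by $\delta E_w$, where $E_w=wJ_w$. An *error at $p$* is a matrix-valued function
$$\Delta=\sum_{w\in \mathrm{in}(p)\cup \mathrm{out}(p)}\delta_wE_w,\qquad |\delta_w|\le 1 .$$
An algorithm is *regular at zero* if $(0,0)\in\Omega$ and all its words vanish there.

We first split the product into one piece per processor. A bilinear map $T(X,Y)$ has *size* $(x,y,z)$ if it depends on $X$ through $x$ linear forms, depends on $Y$ through $y$ linear forms, and takes values in a space of dimension at most $z$. We write $\partial_X$ and $\partial_Y$ for derivatives in the directions $(X,0)$ and $(0,Y)$.

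**Lemma 2.1.** *Fix a point of $\Omega$ and set*
$$T_p(X,Y)=\sum_{w\in \mathrm{in}(p)}\partial_XJ_w\,\partial_Yw-\sum_{w\in \mathrm{out}(p)}\partial_XJ_w\,\partial_Yw. \tag{1}$$
*Then $\sum_pT_p(X,Y)=XY$, and $T_p$ has size $(|\mathrm{in}(p)|,|\mathrm{in}(p)|,|\mathrm{out}(p)|)$. If the algorithm is regular at zero and the chosen point is zero, then there is an error $\Delta_p$ at $p$ with*
$$T_p(X,Y)=\lim_{\eta\to0}\frac{\Delta_p(\eta X,\eta Y)-\Delta_p(\eta X,-\eta Y)}{2\eta^2}. \tag{2}$$

*Proof.* Sum (1) over $p$. Each message appears twice, with opposite signs. Outputs contribute nothing, because their $J_w$ is constant. Entries of $A$ contribute nothing, because their $\partial_Yw$ is zero. For $w=B_{kj}$ we have $J_w=AU_{kj}$, so these words contribute $\sum_{k,j}XU_{kj}Y_{kj}=XY$.

Now let $w,w'$ range over $\mathrm{in}(p)$ and $r$ over $\mathrm{out}(p)$. The chain rule gives
$$J_w=\sum_rJ_r\,\frac{\partial F_r}{\partial w},\qquad \partial_Yr=\sum_w\frac{\partial F_r}{\partial w}\,\partial_Yw. \tag{3}$$
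Apply $\partial_X$ to the first identity, multiply by $\partial_Yw$, and sum over $w$. By the second identity,
$$T_p(X,Y)=\sum_rJ_r\sum_{w,w'}\frac{\partial^2F_r}{\partial w\,\partial w'}\,\partial_Xw'\,\partial_Yw. \tag{4}$$
This exhibits the stated size.

Finally, let $\Delta_p=\sum_wE_w-\sum_rE_r$. By (3),
$$\Delta_p=\sum_rJ_r\Big(\sum_ww\,\frac{\partial F_r}{\partial w}-F_r\Big).$$
If $F(0)=0$, then $v\cdot\nabla F(v)-F(v)=\frac12\nabla^2F(0)(v,v)+o(|v|^2)$. At the input $(\eta X,\eta Y)$ each word equals $\eta(\partial_Xw+\partial_Yw)+o(\eta)$. Hence $\eta^{-2}\Delta_p(\eta X,\eta Y)$ tends to the right side of (4), plus a quadratic function of $X$ alone and a quadratic function of $Y$ alone. These two cancel in (2). ∎

### 2.1 Row-Wise Errors

Here we prove the bound $\Omega(n^2/(tP)^{2/3})$. For each row $i$, let $N(i)$ be a set of rows containing $i$. An algorithm has *error pattern* $N$ if at least one of the following holds.

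- **(a)** For every message $w$ and every $i$, row $i$ of $E_w$ does not depend on the rows of $A$ outside $N(i)$.
- **(b)** The algorithm is regular at zero, and for some finite $K$ every error $\Delta$ at every processor satisfies $\|\Delta_{i,:}\|\le K\|B\|\sum_{l\in N(i)}\|A_{l,:}\|$ on $\Omega$, for all $i$.

Condition (a) holds whenever row $i$ of the computed result, rounding errors included, is unaffected by the rows outside $N(i)$. For algorithms regular at zero, any componentwise bound $|\Delta|\le K|A||B|$ implies (b) with $N(i)=\{i\}$. The value of $K$ will not matter.

The algorithm *mixes at most $t$ rows* if it has a pattern with all $|N(i)|\le t$. It is *causal* if it has the pattern $N(i)=\{1,\dots,i\}$.

The pieces $T_p$ need not be sets of scalar products, so we replace the Loomis–Whitney inequality by a statement about dimensions.

**Lemma 2.2.** *Let $XY=\sum_pT_p(X,Y)$, where $T_p$ has size $(x_p,y_p,z_p)$. Suppose that for all $p$ and all $l\le m$, row $l$ of $T_p(X,Y)$ does not depend on rows $l+1,\dots,m$ of $X$. Then*
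$$mn^2\le\sum_p\sqrt{x_py_pz_p}.$$

*Proof.* Let $\tau_p(X,Y,Z)=\langle T_p(X,Y),Z\rangle$. This form depends on $X$ through a linear map $\pi_p$ of rank at most $x_p$, and on $Z$ through a linear map $\rho_p$ of rank at most $z_p$.

Let $\mathcal X_l$ be the space of matrices supported on rows $l,\dots,m$. Let $\mathcal Z_l$ be the space of matrices supported on rows $1,\dots,l$. Put $\mathcal X_{m+1}=\mathcal Z_0=0$, and define
$$x_{pl}=\dim(\pi_p\mathcal X_l/\pi_p\mathcal X_{l+1}),\qquad z_{pl}=\dim(\rho_p\mathcal Z_l/\rho_p\mathcal Z_{l-1}).$$
Then $\sum_lx_{pl}\le x_p$ and $\sum_lz_{pl}\le z_p$.

By hypothesis, $\tau_p$ vanishes when $(X,Z)$ lies in $\mathcal X_{l+1}\times\mathcal Z_l$ or in $\mathcal X_l\times\mathcal Z_{l-1}$. On $\mathcal X_l\times\mathcal Z_l$ it therefore factors through the two quotient spaces above. Consider the linear forms $Y\mapsto\tau_p(X,Y,Z)$ with $(X,Z)\in\mathcal X_l\times\mathcal Z_l$. They span a space $V_{pl}$ with
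$$\dim V_{pl}\le\min(x_{pl}z_{pl},\,y_p)\le\sqrt{x_{pl}\,y_p\,z_{pl}}.$$

For all $k$ and $j$ we have $\sum_p\tau_p(U_{lk},Y,U_{lj})=Y_{kj}$. So for each $l$ the spaces $V_{pl}$ together span all $n^2$ linear forms in $Y$, and
$$n^2\le\sum_p\sqrt{x_{pl}\,y_p\,z_{pl}}.$$
Sum over $l$ and apply the Cauchy–Schwarz inequality for each $p$. ∎

**Theorem 2.3.** *If an algorithm mixes at most $t$ rows, then*
$$W\ \ge\ 3\left(\frac{n^3}{2tP}\right)^{2/3}-D .$$
*For balanced data and $P/t^2$ sufficiently large, this is $\Omega(n^2/(tP)^{2/3})$. A causal algorithm obeys the same bound with $t=1$.*

*Proof.* We first choose the maps $T_p$ so that row $i$ of $T_p(X,Y)$ vanishes whenever $X$ vanishes on the rows in $N(i)$. Under (b), this follows from (2).

Under (a), shrink $\Omega$ so that each message is either identically zero or of constant nonzero sign. Modify the algorithm by sending $\log|w|$ in place of each message $w$ of the second kind, and let the receiver undo the change. The communication is the same, and the derivative of the output with respect to the new word is $wJ_w=E_w$.

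Apply Lemma 2.1 to the modified algorithm, and examine row $i$ of each term of (1). For a modified message it vanishes by (a). For a zero message or an entry of $A$, we have $\partial_Yw=0$. For an output, $\partial_XJ_w=0$. For $w=B_{kj}$ the term is $XU_{kj}Y_{kj}$, whose row $i$ vanishes because $i\in N(i)$.

Next we select rows, as in the acyclic-subgraph bound for index coding [6]. Pick a row $i_1$ and discard $N(i_1)$. Pick a remaining row $i_2$, discard $N(i_2)$, and continue. This yields $m\ge n/t$ rows, none of which lies in the set $N(\cdot)$ of an earlier one. For a causal algorithm, take all $n$ rows in order.

After renumbering the rows, Lemma 2.2 gives
$$\frac{n^3}{t}\ \le\ \sum_p|\mathrm{in}(p)|\sqrt{|\mathrm{out}(p)|}. \tag{5}$$
The AM–GM inequality gives $x\sqrt z\le2\big((x+z)/3\big)^{3/2}$. Also $|\mathrm{in}(p)|+|\mathrm{out}(p)|\le W+D$. Hence $n^3/t\le2P\big((W+D)/3\big)^{3/2}$, which is the claim. ∎

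### 2.2 Normwise Errors

We now let errors spread anywhere, and bound only their size. Fast algorithms are known to satisfy normwise bounds of this kind [11]. Call an algorithm *$\kappa$-stable* if it is regular at zero and every error $\Delta$ at every processor satisfies
$$\|\Delta\|\le\kappa\|A\|\|B\|\quad\text{on }\Omega.$$
This follows from the usual first-order normwise bound, in which all words are rounded at once.

For pieces of size $(1,1,1)$, the next lemma follows from Derksen's computation of the nuclear norm of matrix multiplication [12]. Dai and Lim [10] relate that norm to stability.

**Lemma 2.4.** *Let $XY=\sum_pT_p(X,Y)$, where $T_p$ has size $(x_p,y_p,z_p)$ and $\|T_p(X,Y)\|\le\kappa\|X\|\|Y\|$. Then*
$$n^3\le\kappa\sum_p\sqrt{x_py_pz_p}.$$

*Proof.* Fix $p$ and define $\tau_p$ as before. There are orthogonal projections $\Pi_1,\Pi_2,\Pi_3$, of ranks at most $x_p,y_p,z_p$, with
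$$\tau_p(X,Y,Z)=\tau_p(\Pi_1X,\Pi_2Y,\Pi_3Z).$$
Let $L_a$ be the matrix with $(i,j)$ entry $\|\Pi_aU_{ij}\|$. Then $\|L_a\|^2=\operatorname{tr}\Pi_a=\operatorname{rank}\Pi_a$. Therefore
$$\sum_{i,j,k}\tau_p(U_{ik},U_{kj},U_{ij})\le\kappa\sum_{i,j,k}(L_1)_{ik}(L_2)_{kj}(L_3)_{ij}=\kappa\langle L_1L_2,L_3\rangle\le\kappa\sqrt{x_py_pz_p}.$$
Summed over $p$, the left side equals $n^3$. ∎

**Theorem 2.5.** *Every $\kappa$-stable algorithm satisfies*
$$W\ \ge\ 3\left(\frac{n^3}{2\kappa P}\right)^{2/3}-D .$$

*Proof.* By (2), the maps $T_p$ at zero satisfy $\|T_p(X,Y)\|\le\kappa\|X\|\|Y\|$. Lemma 2.4 then gives (5) with $\kappa$ in place of $t$. Conclude as in Theorem 2.3. ∎

**Bilinear programs.** Suppose every word is a linear form in $A$, a linear form in $B$, or a linear combination of products of two such forms, one of each kind. Then $T_p$ at zero is the contribution to the output of the products formed by $p$. It is also the first-order error when those products all suffer the same relative error. So for such programs both theorems hold in the usual floating-point model as well, where arithmetic is rounded and messages are exact. Moreover, we may take $x_p+y_p\le|\mathrm{in}(p)|$. This removes the factor 2 from both bounds, and at $t=1$ gives the leading constant 3 of [2].

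## 3. Limits of Strong Scaling

We now limit each processor to $M$ words of memory, including its inputs at the start and its outputs at the end. Throughout this section, $s$ stands for $t$ if the algorithm mixes at most $t$ rows, for 1 if it is causal, and for $\kappa$ if it is $\kappa$-stable.

As in [13], cut the execution of each processor into segments of $M$ messages, the last possibly shorter. Regard each segment as a processor that passes its memory contents to the next segment. With limited memory, our hypotheses on errors refer to this refined algorithm, so stored words may be rounded too. The cost $W$ still counts only the true messages.

| | Causal | Mixes at most $t$ rows | $\kappa$-stable |
|---|---|---|---|
| Memory-dependent bound | $\dfrac{n^3}{P\sqrt M}$ | $\dfrac{n^3}{tP\sqrt M}$ | $\dfrac{n^3}{\kappa P\sqrt M}$ |
| Memory-independent bound | $\dfrac{n^2}{P^{2/3}}$ | $\dfrac{n^2}{(tP)^{2/3}}$ | $\dfrac{n^2}{(\kappa P)^{2/3}}$ |
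| First bound attainable only for $P$ up to | $\dfrac{n^3}{M^{3/2}}$ | $\dfrac{n^3}{tM^{3/2}}$ | $\dfrac{n^3}{\kappa M^{3/2}}$ |
| Attained by | classical algorithms, see [4] | Theorem 3.3, in its range and up to $P^\varepsilon$ | open for large $\kappa$ |

**Table 1.** Bandwidth lower bounds, omitting constant factors and the additive terms $M$ and $D$. The third row assumes balanced data and $s\le n/\sqrt M$.

**Corollary 3.1.** *With local memory $M$,*
$$W\ \ge\ \frac{n^3}{2sP\sqrt M}-M.$$

*Proof.* There are at most $P(W/M+1)$ segments. Each has $|\mathrm{in}|+|\mathrm{out}|\le3M$, so it contributes at most $2M^{3/2}$ to the right side of (5). ∎

**Corollary 3.2.** *Suppose the data is balanced and $s\le n/\sqrt M$. Then $W=O(n^3/(sP\sqrt M))$ is possible only for $P=O(n^3/(sM^{3/2}))$.*

*Proof.* The assumptions give $D=O(n^3/(sP\sqrt M))$. By Theorem 2.3 or 2.5,
$$\left(\frac{n^3}{sP}\right)^{2/3}=O(W+D)=O\left(\frac{n^3}{sP\sqrt M}\right).$$
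Hence $\sqrt M=O\big((n^3/(sP))^{1/3}\big)$. ∎

To attain the bounds for row mixing we use rectangular matrix multiplication. Call $\gamma\in(0,1]$ *admissible* if, for every $\varepsilon>0$ and all $t\le q^\gamma$, a $t\times q$ matrix can be multiplied by a $q\times q$ matrix by a bilinear algorithm with $O_\varepsilon(q^{2+\varepsilon})$ products. Coppersmith [9] proved that $0.172$ is admissible, and [20] proves this for $0.321$. By a recent theorem of Uznański (see [7]), $1/2$ is admissible.

**Theorem 3.3.** *Let $\gamma$ be admissible and $\varepsilon>0$. Suppose $P\le n/2$ and $M\ge c_0n^2/P$, for a suitable constant $c_0$; unlimited memory is allowed. Let $t$ be a positive integer with*
$$t\le P^{\gamma/(3-\gamma)}\qquad\text{or}\qquad t\le(n/\sqrt M)^\gamma .$$
*Then some algorithm with balanced data mixes at most $t$ rows and has*
$$W=O\left(P^\varepsilon\left(\frac{n^3}{tP\sqrt M}+\frac{n^2}{(tP)^{2/3}}\right)\right).$$

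*Proof.* Let $q=\lceil\max\{(tP)^{1/3},\,c_1n/\sqrt M\}\rceil$, where $c_1\ge1$ is a large constant and $c_0\ge c_1^2$. Either condition on $t$ gives $t\le q^\gamma$ and $t\le\sqrt P$. It follows that $q\le2\sqrt P$.

Pad the matrices with zeros and cut them into $q\times q$ arrays of $b\times b$ blocks, where $b=\lceil n/q\rceil$. Then $b^2\ge n^2/(4P)\ge P$. Distribute the $b^2$ positions of a block evenly among the processors, in the same way for every block of $A$, $B$ and $AB$, as in [5, 16]. The data is balanced, and linear combinations of blocks need no communication.

Divide the block rows of $A$ into $\lceil q/t\rceil$ groups of at most $t$. Multiply each group by $B$ using the rectangular algorithm on blocks. This produces $O(q^{3+\varepsilon}/t)$ tasks, each a product of two $b\times b$ matrices.

Execute the tasks in rounds of at most $P$, one task per processor. In each round, the owners form the entries of the operands and send them. Each processor multiplies its two operands classically and returns the entries of the result. The owners then add the appropriate multiples to their outputs.

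A round costs each processor $O(b^2)$ words. The memory used is $O(b^2+n^2/P)$, which is at most $M$ for large $c_1$ and $c_0$. Since $q^3\ge tP$, there are $O(q^{3+\varepsilon}/(tP))$ rounds. Thus $W=O(q^{1+\varepsilon}n^2/(tP))$, which gives the stated cost.

Finally, put two rows in the same class if they belong to the same group and have the same position within their block rows. A class has at most $t$ rows. Every word, stored or sent, is either a function of $B$ alone or belongs to one class. In the second case it is computed from $B$ and words of that class only, and it is used only within that class. This remains true when words are rounded, so (a) holds. ∎

With unlimited memory, balanced data and large $P\le n/2$, the optimal cost of mixing at most $t$ rows is therefore
$$\frac{n^2}{(tP)^{2/3}},\quad\text{up to a factor }P^\varepsilon .$$
This holds for $t\le P^{0.11}$ by [20], and for $t\le P^{1/5}$ by Uznański's theorem.

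Let $P_{\min}=\Theta(n^2/M)$, and suppose $t\le(n/\sqrt M)^\gamma$. Within the conditions of Theorem 3.3, and up to factors $P^\varepsilon$, the optimal bandwidth cost scales as $1/P$ from $P_{\min}$ to $P_{\min}^{3/2}/t$, and as $1/P^{2/3}$ afterwards. Mixing $t$ rows divides both the cost in the scaling range and the endpoint of that range by $t$.

For normwise errors we can show only that a polynomial loss suffices.

**Proposition 3.4.** *Let $P=7^\ell h^3\le n$ for integers $\ell\ge0$ and $h\ge1$, and let $\sigma=(8/7)^{2\ell/3}$. With unlimited memory, there is an $O(\sigma^{28})$-stable algorithm with balanced data and $W=O(n^2/(\sigma P^{2/3}))$.*

*Proof.* Take $\ell$ steps of Strassen's recursion, and split each resulting product $\tilde A_\mu\tilde B_\mu$ classically into $h^3$ tasks. Run one round of the preceding scheme with $q=2^\ell h$. Here $q^2\le P\le n$, so $b^2\ge P$. The cost is $O(n^2/q^2)$, and $q^2=\sigma P^{2/3}$.

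In one Strassen step, each operand combines at most two blocks, and each block enters at most four operands. So $\sum_\mu\|\tilde A_\mu\|^2\le8^\ell\|A\|^2$, and likewise for $B$. Each product enters at most $2^\ell$ output blocks, with coefficients $\pm1$.

There are three kinds of messages: left operands, right operands and results. Rounding those of one kind changes product $\mu$ entrywise by at most $|\tilde A_\mu||\tilde B_\mu|$, to first order. Rounding the inputs and outputs contributes at most $3\|A\|\|B\|$. By Cauchy–Schwarz, we may take $\kappa=3+3(8\sqrt2)^\ell=O(\sigma^{28})$. ∎

## 4. Extensions and Open Problems

By transposition, Theorem 2.3 also holds with the columns of $B$ in place of the rows of $A$. An algorithm that beats the classical bound by a large factor must therefore mix many rows and many columns.

Both lower bounds extend to rectangular and sparse products with fixed patterns. Let $G$ be the number of triples $(i,k,j)$ for which $A_{ik}$, $B_{kj}$ and the output $(i,j)$ are all present. Then
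$$W\ge3\left(\frac{G}{2sP}\right)^{2/3}-D,$$
which is an algorithm-independent form, for matrix products, of the general bound in [4, Section 4]. To prove it, restrict $X$, $Y$ and $Z$ to their patterns. In Lemma 2.4, sum over the $G$ triples only. In Lemma 2.2, row $l$ supplies one form $Y_{kj}$ for each of its triples. In Theorem 2.3, always pick the remaining row with the most triples, so that the chosen rows contain at least $G/t$ triples.

The error assumptions cannot simply be dropped. Diagonal scaling [3] improves the row-wise error bounds of fast algorithms by dividing by row norms. Such algorithms are not regular at zero, so condition (b) and Theorem 2.5 do not apply to them, although Theorem 2.3 under (a) does. Exact computation with integer words lies outside our model.

Two questions remain. The first is the true exponent in the normwise trade-off, which lies between $3/2$ and $28$. The second is the cost of mixing $t$ rows when $P^{1/5}<t\le\sqrt P$. If $\omega=2$, then $\gamma=1$ is admissible, and Theorem 3.3 attains the bound of Theorem 2.3 on this whole range. Any polynomial improvement of our lower bound there, for $P\le n/2$, would thus prove $\omega>2$.
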